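\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\by}{\overline y}
\newcommand{\bo}{\overline\omega}
\newcommand{\bz}{\overline z}
\newcommand{\pc}{\preccurlyeq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Local exact controllability of micropolar fluids\\ to every strong trajectory with one scalar force}
\author{Claude}
\date{Autonomous unpublished manuscript}
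\maketitle

\begin{abstract}
We consider the micropolar fluid system in a smooth bounded domain of dimension $d=2$ or $3$, with Dirichlet conditions and an arbitrary open control region. We prove local exact controllability to every strong trajectory, in any time, by one scalar force of prescribed direction, and also by $d-1$ scalar controls acting only on the angular velocity. If $d=3$ and the target is the rest state, one scalar control on the angular velocity is enough.
\end{abstract}

\tableofcontents

\section*{Introduction}

Fix $d\in\{2,3\}$, a time $T>0$, a bounded connected open set $\Omega\subset\R^d$ of class $C^\infty$ and a nonempty open set $\cO\subset\Omega$. A micropolar fluid filling $\Omega$ is described by its velocity $y\in\R^d$, its pressure $p$ and its angular velocity $\omega\in\R^{2d-3}$ (see \cite{L}). With the normalization of Guerrero and Cornilleau \cite{GC}, the equations are
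\begin{equation}\label{system}
\left\{\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=P_1\omega+\mathbf 1_{\cO}u,\quad \nabla\cdot y=0&\text{in }Q,\\[2pt]
\omega_t-\Delta\omega-(d-2)\nabla(\nabla\cdot\omega)+(y\cdot\nabla)\omega=\nabla\times y+\mathbf 1_{\cO}v&\text{in }Q,\\[2pt]
y=0,\quad\omega=0&\text{on }(0,T)\times\partial\Omega,\\[2pt]
(y,\omega)(0,\cdot)=z_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $Q=(0,T)\times\Omega$, and $P_1\omega$ stands for $(\partial_2\omega,-\partial_1\omega)$ if $d=2$ and for $\nabla\times\omega$ if $d=3$. We call the control $u$ the \emph{force} and the control $v$ the \emph{torque}.

Let $V$ be the space of divergence-free fields of $H^1_0(\Omega)$ and $H$ its closure in $L^2(\Omega)$. For the pair $z=(y,\omega)$ we use the spaces
\begin{gather*}
\cH=H\times L^2(\Omega),\qquad \cV=V\times H^1_0(\Omega),\\
X(t_1,t_2)=H^1(t_1,t_2;\cH)\cap L^2(t_1,t_2;H^2(\Omega))\cap C([t_1,t_2];\cV).
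\end{gather*}
A \emph{strong trajectory} is a solution $\bz=(\by,\bo)\in X(0,T)$ of \eqref{system} with $u=0$ and $v=0$, for some initial datum and some pressure.

Let $E$ be a linear subspace of $\R^d\times\R^{2d-3}$. We say that \eqref{system} is \emph{locally exactly controllable to $\bz$ with controls in $E$} if, for every $z_0$ in some neighborhood of $\bz(0)$ in $\cV$, there are a control $(u,v)\in L^2(Q;E)$ and an associated solution $z\in X(0,T)$ such that
\begin{equation}\label{goal}
z(T)=\bz(T),\qquad \|(u,v)\|_{L^2(Q)}+\|z-\bz\|_{X(0,T)}\le C\|z_0-\bz(0)\|_{\cV}^{1/15},
\end{equation}
with $C$ independent of $z_0$. The number of scalar controls is $\dim E$. We have not tried to optimize the exponent.

Our results are the following.

\begin{theorem}\label{thF}
Let $d\in\{2,3\}$ and let $e\in\R^d$ be a unit vector. Then \eqref{system} is locally exactly controllable to every strong trajectory with controls in $\R e\times\{0\}$.
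\end{theorem}

\begin{theorem}\label{thT}
Let $d\in\{2,3\}$ and let $E'$ be a subspace of $\R^{2d-3}$ of dimension $d-1$. Then \eqref{system} is locally exactly controllable to every strong trajectory with controls in $\{0\}\times E'$.
\end{theorem}

\begin{theorem}\label{thR}
Let $d=3$ and let $e\in\R^3$ be a unit vector. Then \eqref{system} is locally exactly controllable to $\bz=0$ with controls in $\{0\}\times\R e$.
\end{theorem}

Fern\'andez-Cara and Guerrero \cite{FCG} proved local exact controllability to regular trajectories when all the components of $u$ and $v$ are available. The closest work to ours is \cite{GC}. For $d=3$, it uses three scalar torques to reach regular trajectories with $\by=0$. These are very special, since $\nabla\times\bo$ is then a gradient belonging to $H$ and so vanishes. For $d=2$, it uses two scalar forces to reach the rest state. Theorems \ref{thF} and \ref{thT} contain both results, with fewer controls and an arbitrary strong target. Theorem \ref{thF} also settles the problem of the force alone in dimension three, which is raised in \cite[Remark 2]{GC}. It is shown there that in a ball the system linearized at rest is not approximately controllable, even by three forces. Our results are local, and we do not know whether Theorem \ref{thR} holds for every strong trajectory.

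For the Navier--Stokes equations, Coron and Lissy \cite{CL} obtained local null controllability in dimension three with one scalar force. Global results with one scalar force are due to Huang, Liu and Zhuo \cite{HLZ} for the rest state and to Liao, L\"u, Wang and Zhang \cite{LLWZ} for arbitrary trajectories. Huang, Liu, Zhang and Zhuo \cite{HLZZ} gave another proof of the latter result. These papers do not treat the angular velocity.

We now describe the method. From here on, $z=(y,\omega)$ denotes the \emph{difference} between the controlled solution and $\bz$. Velocities are divergence free, and their equations are understood modulo a pressure gradient. With $f=\mathbf 1_\cO(u,v)$, we have
\begin{equation}\label{pert}
\cL z+(y\cdot\nabla)z=f,
\end{equation}
where
\[
\cL z=\bigl(y_t-\Delta y-P_1\omega,\ \omega_t-\Delta\omega-(d-2)\nabla(\nabla\cdot\omega)-\nabla\times y\bigr)+(\by\cdot\nabla)z+(y\cdot\nabla)\bz .
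\]
Write $(\nabla\psi)_{il}=\partial_l\psi_i$ and $D\varphi=\frac12(\nabla\varphi+\nabla\varphi^T)$. The adjoint system for $\Phi=(\varphi,\psi)$ is
\begin{equation}\label{adjoint}
\left\{\begin{array}{l}
-\varphi_t-\Delta\varphi+\nabla\pi=P_1\psi+2(D\varphi)\by+(\nabla\psi)^T\bo,\qquad\nabla\cdot\varphi=0,\\[2pt]
-\psi_t-\Delta\psi-(d-2)\nabla(\nabla\cdot\psi)=\nabla\times\varphi+(\by\cdot\nabla)\psi,\\[2pt]
\varphi=0,\quad\psi=0\quad\text{on }\partial\Omega,
\end{array}\right.
\end{equation}
and the solutions of \eqref{pert} and \eqref{adjoint} satisfy
\begin{equation}\label{duality}
\Bigl[\int_\Omega z\cdot\Phi\Bigr]_{t_1}^{t_2}
=\int_{t_1}^{t_2}\!\!\int_\Omega\bigl(f\cdot\Phi+y\cdot(D\varphi)y+\omega\cdot(\nabla\psi)y\bigr).
\end{equation}
We use the tensors $y\otimes y$ and $\omega\otimes y$ in \eqref{duality} as the effective controls. They are produced by pulses concentrated near the nodes of a space-time grid. This reduces an error $\delta$ to $\delta^{1+\beta}$, and the operation is repeated on shorter and shorter intervals.

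This general scheme is not new. A superlinear iteration on shrinking intervals is used for the Navier--Stokes equations in \cite{LLWZ,HLZZ}. In \cite{HLZZ} it is combined with a Carleman estimate observing $D\varphi$ and with waves that reproduce a stress modulo the identity. That paper also uses pulses at nodes and a cubic interaction, for boundary controls. Earlier uses of nonlinear terms to generate missing directions include \cite{AS,CC}. Differentiating the adjoint system and absorbing the boundary terms by regularity estimates is the method of \cite{CG,GC}.

The difficulties specific to \eqref{system} come from the flux $\omega\otimes y$. It must be prescribed together with $y\otimes y$, although the two have different orders of magnitude. Moreover, for one force in dimension three, four of its components vanish at leading order. We recover them from a cubic term, which is why our pulses have large amplitude and small support.

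\begin{remark}
In Theorem \ref{thF}, the exponent in \eqref{goal} cannot exceed $1/2$ in general. Let $\Omega$ be a ball of $\R^3$ and $\bz=0$. As in \cite{GC}, take a nonconstant radial function $\zeta$ with $-2\Delta\zeta=\mu\zeta$ and zero normal derivative, so that $(0,e^{\mu t}\nabla\zeta)$ solves \eqref{adjoint}. If a small force $u$ steers $(0,\delta\nabla\zeta)$ to zero, then \eqref{duality} and Lemma \ref{std}(a) give $\delta\le C(\delta+\|u\|_{L^2})^2$. Hence $\|u\|_{L^2}\ge c\,\delta^{1/2}$ for small $\delta$.
\end{remark}

Section \ref{sec1} contains the Carleman estimate, and Section \ref{sec2} the construction of the profiles of the pulses. The theorems are proved in Section \ref{sec3}. Regularity estimates are gathered in the appendix.

\section{Carleman estimates}\label{sec1}

\subsection{Statement of the inequality}

We treat four cases together. Cases (F2) and (F3) are Theorem \ref{thF} for $d=2$ and $d=3$, and (F) means either of them. Case (T) is Theorem \ref{thT}. Case (R) is Theorem \ref{thR}, where $\bz=0$ and we put $E'=\R e$. In the space of real $(2d-3)\times d$ matrices, let
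\[
\cN=\begin{cases}
\{0\}&\text{in cases (F2) and (T)},\\
\{\mu I+e\,m^T:\ \mu\in\R,\ m\in\R^3\}&\text{in case (F3)},\\
\{\mu I+m\,e^T:\ \mu\in\R,\ m\in\R^3\}&\text{in case (R)},
\end{cases}
\qquad \cM=\cN^\perp .
\]
The observed quantity is $\cB\Phi=(D\varphi,\nabla\psi)$ in cases (F) and (T). In case (R) it is $\cB\Phi=(0,\Pi_\cM\nabla\psi)$, where $\Pi_\cM$ is the orthogonal projection onto $\cM$.

The trajectory is smooth on $[T/2,T]\times\overline\Omega$ by Lemma \ref{std}(b). We work on a subinterval of $[T/2,T]$ of length $\tau\le1$, which we translate to $[0,\tau]$. The notation $A\lesssim B$ means $A\le CB$, where $C$ is independent of the subinterval, of the functions being estimated and of the parameter $s$ below.

Let $\Omega_0$ be an open cube with $\overline\Omega_0\subset\cO$, and set $Q_\tau=(0,\tau)\times\Omega$ and $Q_0=(0,\tau)\times\Omega_0$. By \cite{FI} there is $\eta\in C^\infty(\overline\Omega)$ which is positive in $\Omega$, vanishes on $\partial\Omega$ and has no critical point in $\overline\Omega\setminus\Omega_0$. For $s\ge1$ and a large fixed $\lambda$, put
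\[
\ell(t)=t(\tau-t),\qquad
\alpha=\frac{e^{2\lambda\|\eta\|_\infty}-e^{\lambda\eta}}{\ell^4},\qquad
\rho=\frac{s\,e^{\lambda\eta}}{\ell^4}.
\]
Let $\alpha^*(t)$ and $\rho_*(t)$ be the boundary values of these weights, so that $\alpha\le\alpha^*$ and $\rho\ge\rho_*\ge s$. For $j\in\R$ we write
\[
I_j(q)=\int_{Q_\tau}e^{-2s\alpha}\rho^j|q|^2,\qquad I_j^*(q)=\int_{Q_\tau}e^{-2s\alpha^*}\rho_*^j|q|^2 .
\]

\begin{proposition}\label{carleman}
Let $N=28$. There is $s\geq1$, independent of the subinterval, such that every solution $\Phi\in C^\infty(\overline Q_\tau)$ of \eqref{adjoint} satisfies
\[
I_0^*(\Phi)\lesssim\|\cB\Phi\|_{C^N(\overline Q_0)}^2 .
\]
\end{proposition}

\subsection{Proof of Proposition \ref{carleman}}

We start from the classical Carleman inequality (\cite{FI}; see \cite{FGIP} for the power $\ell^4$). Let $P$ be one of the operators $\partial_t+\Delta$, $\partial_t+2\Delta$, $\Delta$, and let $j\in\R$. For $s\ge s_0(j)$, uniformly in $\tau\le1$, every $q$ vanishing on $\partial\Omega$ satisfies
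\begin{equation}\label{FI}
I_{j+3}(q)+I_{j+1}(\nabla q)\lesssim I_j(Pq)+\|q\|_{L^2(Q_0)}^2 .
\end{equation}
For $P=\Delta$ this is the elliptic inequality, integrated in time. The case $j\ne0$ follows from the case $j=0$ applied to $\rho^{j/2}q$. We have dropped the weight in the local term, since $e^{-2s\alpha}\rho^{j+3}\lesssim1$.

\subsubsection{Estimates without boundary conditions}

\begin{lemma}
Let $j\in\R$ and let $s$ be large. Every $q\in C^\infty(\overline Q_\tau)$ satisfies
\begin{align}
I_{j+2}(q)&\lesssim I_j(\nabla q)+\|q\|^2_{L^2(Q_0)},\label{poinc}\\
I_{j+3}(q)+I_{j+1}(\nabla q)&\lesssim I_j(Pq)+\|q\|^2_{L^2(Q_0)}+I^*_{j+4}(q)+I^*_{j+4}(\nabla q).\label{free}
\end{align}
For all integers $i,k\ge0$, every smooth solution of \eqref{adjoint} satisfies
\begin{equation}\label{wreg}
I_j^*(\partial_t^i\nabla^k\Phi)\lesssim I^*_{j+\frac54(2i+k+2)}(\Phi).
\end{equation}
\end{lemma}

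\begin{proof}
Inequality \eqref{poinc} is a version of \cite[Lemma 3]{CG}. The field $e^{-2s\alpha}\rho^{j+1}|q|^2\nabla\eta$ has nonpositive outward flux, and $\nabla(s\alpha)=-\lambda\rho\nabla\eta$. Integrating its divergence gives
\[
\int_{Q_\tau}e^{-2s\alpha}\rho^{j+2}|\nabla\eta|^2|q|^2\lesssim\int_{Q_\tau}e^{-2s\alpha}\rho^{j+1}\bigl(|q|^2+|q||\nabla q|\bigr).
\]
As $|\nabla\eta|$ is bounded below outside $\Omega_0$, Young's inequality yields \eqref{poinc}.

For \eqref{free}, apply \eqref{FI} to $\chi q$. Here $\chi=\chi_0(\rho_*\eta)$, with $\chi_0$ smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. On the set $\{\rho_*\eta\le1\}$ we have $s\alpha^*-s\alpha=\rho_*(e^{\lambda\eta}-1)\lesssim1$, $\rho\lesssim\rho_*$, $|\nabla\chi|\lesssim\rho_*$ and $|\chi_t|+|\Delta\chi|\lesssim\rho_*^2$. So the last two terms of \eqref{free} bound both the commutator term and the part of the left-hand side coming from this set.

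For \eqref{wreg}, put $t'=t+\rho_*(t)^{-5/4}=t+s^{-5/4}\ell(t)^5$. For large $s$, the map $t\mapsto t'$ sends $(0,\tau)$ into itself, and both its derivative and $\ell(t')/\ell(t)$ lie in $[1/2,2]$. Also $|s\alpha^*(t')-s\alpha^*(t)|\lesssim1$. By \eqref{smoothing},
\[
\|\partial_t^i\nabla^k\Phi(t)\|_{L^2}^2\lesssim\rho_*(t)^{\frac54(2i+k+2)}\|\Phi(t')\|_{L^2}^2 .
\]
We multiply by the weight, integrate, and change variables.
\end{proof}

\subsubsection{A closed system for the observed quantities}

We shall construct a vector $U$, whose components are constant-coefficient combinations of space derivatives of $\Phi$ of order at most four, such that
\begin{gather}
\mathbf PU=B_0U+\sum_{i=1}^dB_i\partial_iU,\label{closed}\\
\|U\|_{C^{25}(\overline Q_0)}\lesssim\|\cB\Phi\|_{C^{28}(\overline Q_0)},\qquad I_0^*(\Phi)\lesssim I_8^*(U).\label{Uprop}
\end{gather}
Here $\mathbf P$ is diagonal with entries among $\partial_t+\Delta$, $\partial_t+2\Delta$ and $\Delta$. The matrices $B_i$ are smooth and depend only on $\bz$.

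Let $w=\nabla\times\varphi$. Let $\vartheta=\nabla\cdot\psi$ if $d=3$. If $d=2$, put $\vartheta=0$ and omit its equation below. In the plane, $\times$ between two vectors denotes their determinant. From \eqref{adjoint} we obtain
\begin{align*}
-w_t-\Delta w&=(\by\cdot\nabla)w+2\sum_i\nabla\by_i\times(D\varphi)e_i+\nabla\times P_1\psi+\sum_i\nabla\bo_i\times\nabla\psi_i,\\
-\psi_t-\Delta\psi&=(d-2)\nabla\vartheta+(\by\cdot\nabla)\psi+w,\\
-\vartheta_t-2\Delta\vartheta&=\by\cdot\nabla\vartheta+\operatorname{tr}(\nabla\psi\,\nabla\by),\\
\Delta\varphi&=-P_1w,
\end{align*}
where $(e_i)$ is the canonical basis.

\paragraph{Cases (F) and (T).} Take $U=(\nabla w,\nabla\psi,\nabla^2\psi,\nabla^2\vartheta,D\varphi)$. Apply $\nabla$ to the first equation, $\nabla$ and $\nabla^2$ to the second, $\nabla^2$ to the third and $D$ to the fourth. The right-hand sides then involve only $U$ and $\nabla U$, which gives \eqref{closed}. Every second derivative of $\varphi$ is a combination of first derivatives of $D\varphi$, whence the first bound in \eqref{Uprop}. The second follows from the inequalities of Korn and Poincar\'e.

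\paragraph{Case (R).} After a rotation, $e=e_3$. Take $U=\partial_1^2(w,\psi,\nabla\psi,\nabla\vartheta)$. Since $\bz=0$, the equations above have constant coefficients and give \eqref{closed}. The observation determines $\partial_1\psi_2$, $\partial_1\psi_3$ and $\partial_1\psi_1-\partial_2\psi_2$, so its first derivatives determine $\partial_1^2\psi$. Together with
\begin{equation}\label{weq}
w=-\psi_t-\Delta\psi-\nabla\vartheta,
\end{equation}
this proves the first bound in \eqref{Uprop}.

For the second, note that $\|\partial_1\psi\|_{L^2}^2=-\int_\Omega\psi\cdot\partial_1^2\psi$. Poincar\'e's inequality in the direction $x_1$ then gives $I_8^*(\psi)\lesssim I_8^*(U)$. Next, $\|\varphi\|_{L^2}\lesssim\|w\|_{L^2}$. We use \eqref{weq}, one integration by parts in time, and the bounds $|s\alpha^*_t|\lesssim\rho_*^{5/4}$ and $\|\psi\|_{H^2}^2\lesssim\|\psi\|_{L^2}\|\psi\|_{H^4}$. This gives
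\[
I_0^*(\varphi)\lesssim I_0^*(\psi_t)+I_0^*(\nabla^2\psi)
\lesssim I_8^*(\psi)^{1/2}\Bigl(I^*_{-8}(\psi_{tt})+I^*_{-11/2}(\psi_t)+\sum_{k\le4}I^*_{-8}(\nabla^k\psi)\Bigr)^{1/2}.
\]
By \eqref{wreg} the last factor is $\lesssim I_0^*(\Phi)^{1/2}$. Hence $I_0^*(\Phi)\lesssim I_8^*(\psi)$, and \eqref{Uprop} follows.

\subsubsection{Estimate of the boundary terms and conclusion}

Let $n=25$ and $J=\sum_{k=0}^{n+1}I_{8-2k}(\nabla^kU)$. Apply \eqref{free} with $j=5-2n$ to the components of $\nabla^nU$, and then \eqref{poinc} to the derivatives of lower order. By \eqref{closed},
\[
J\lesssim\sum_{k=0}^{n+1}I_{5-2n}(\nabla^kU)+\|U\|^2_{C^n(\overline Q_0)}+I^*_{9-2n}(\nabla^nU)+I^*_{9-2n}(\nabla^{n+1}U).
\]
The sum is at most $J/s$. The last two terms contain at most $n+5$ derivatives of $\Phi$, and $9-2n+\frac54(n+7)=-1$. By \eqref{wreg} and \eqref{Uprop}, they are therefore bounded by a constant times
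\[
I^*_{-1}(\Phi)\le s^{-1}I_0^*(\Phi)\lesssim s^{-1}I_8^*(U)\le J/s .
\]
For $s$ large we get $I_0^*(\Phi)\lesssim J\lesssim\|U\|^2_{C^n(\overline Q_0)}$. With \eqref{Uprop}, this proves Proposition \ref{carleman}.\qed

\section{Compactly supported profiles}\label{sec2}

\subsection{Definition and statement}

At small scales only one of the two coupling terms survives. We are led to the following systems on $\R\times\R^d$, with $\nabla\cdot Y=0$. In case (F) the control $F$ takes values in $\R e$, and
\begin{equation}\label{cellF}
Y_t-\Delta Y+\nabla p=F,\qquad W_t-\Delta W-(d-2)\nabla(\nabla\cdot W)=\nabla\times Y .
\end{equation}
In cases (T) and (R) it takes values in $E'$, and
\begin{equation}\label{cellT}
Y_t-\Delta Y=P_1W,\qquad W_t-\Delta W-(d-2)\nabla(\nabla\cdot W)=F .
\end{equation}
Let $(\sigma,k)$ be the Fourier variables, and put
\[
\kappa=i\sigma+|k|^2,\qquad\kappa^*=-i\sigma+|k|^2,\qquad
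\mathcal P=|k|^8\kappa(\kappa^*)^2(\kappa+|k|^2)(\kappa^*+|k|^2).
\]
In case (F), take a real function $G\in C_c^\infty(\R^{1+d})$ and define, with $q=q(k)=|k|^2e-(e\cdot k)k$,
\begin{equation}\label{profF}
(\widehat Y,\widehat W,\widehat F)=\Bigl(q,\ \frac{ik\times q}{\kappa},\ \kappa|k|^2e\Bigr)\mathcal P\widehat G .
\end{equation}
In cases (T) and (R), take $G\in C_c^\infty(\R^{1+d};E')$ and define, with $g=\mathcal P\widehat G$,
\begin{equation}\label{profT}
(\widehat Y,\widehat W,\widehat F)=\Bigl(\frac{ik\times g}{\kappa},\ g-(d-2)\frac{(k\cdot g)k}{\kappa+|k|^2},\ \kappa g\Bigr).
\end{equation}
If $d=2$, then $k\times g$ means $(k_2,-k_1)g$ and $\widehat W=g$.

These formulas solve \eqref{cellF} and \eqref{cellT}. The factor $\mathcal P$ clears all denominators, so $Y$, $W$, $F$ and the pressure are obtained from $G$ by real differential operators. In particular they are supported in $\operatorname{supp}G$, and $F\in\Delta^4C_c^\infty$. We call $(Y,W)$ the \emph{profile} generated by $G$.

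In case (F3) we have $W\cdot e=0$, and in case (R) we have $Y\cdot e=0$. In both cases $\widehat Y$ and $\widehat W$ are orthogonal at each frequency. Hence
\begin{equation}\label{null}
\int W\cdot MY=0\qquad\text{for all }M\in\cN .
\end{equation}

Let $S_0$ be the space of symmetric traceless $d\times d$ matrices. We define a finite-dimensional space $\cT$ of pairs $(A,M)$ of functions of $x$, with values in $S_0\times\cM$, as follows:
\begin{itemize}
\item in case (F), $A$ is affine and $M$ is constant;
\item in case (T), $A$ is constant and $M$ is affine;
\item in case (R), $A=0$ and $M$ is constant.
\end{itemize}
The \emph{quadratic moment} $\cQ(G)\in\cT^*$ is
\[
\cQ(G)(A,M)=\int_{\R^{1+d}}\bigl(Y\cdot A(x)Y+W\cdot M(x)Y\bigr).
\]

In case (F3) we also need the directions lost in \eqref{null}. For $M\in\cN$, put
\begin{equation}\label{corr}
\widehat\Psi=\frac1{\kappa^*}\Bigl(I-\frac{kk^T}{\kappa^*+|k|^2}\Bigr)M\widehat Y,\qquad
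\widehat\Xi=\frac1{\kappa^*}\Bigl(I-\frac{kk^T}{|k|^2}\Bigr)\bigl(ik\times\widehat\Psi+M^T\widehat W\bigr).
\end{equation}
Again $\mathcal P$ clears the denominators. So $\Xi$, $\Psi$ and a pressure $\pi$ are smooth, supported in $\operatorname{supp}G$, and satisfy $\nabla\cdot\Xi=0$ and
\begin{equation}\label{correq}
-\Xi_t-\Delta\Xi+\nabla\pi-\nabla\times\Psi=M^TW,\qquad
-\Psi_t-\Delta\Psi-\nabla(\nabla\cdot\Psi)=MY .
\end{equation}
The \emph{cubic moment} $\cC(G)\in\cN^*$ is
\[
\cC(G)(M)=\int_{\R^4}\bigl(Y\cdot(Y\cdot\nabla)\Xi+W\cdot(Y\cdot\nabla)\Psi\bigr).
\]
We set $\mathcal E=\cT^*\times\cN^*$ and $\Lambda(G)=(\cQ(G),\cC(G))$ in case (F3). In the other cases $\mathcal E=\cT^*$ and $\Lambda=\cQ$.

\begin{proposition}\label{profiles}
There is a continuous map $c\mapsto G_c$, from $\mathcal E$ into a finite-dimensional space of generators, such that $\Lambda(G_c)=c$.
\end{proposition}

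\subsection{Proof of Proposition \ref{profiles}}

The moments are invariant under translations in time, and they add up for generators with disjoint supports.

\subsubsection{The quadratic moment}

\begin{lemma}\label{quad}
The map $\cQ$ is onto $\cT^*$.
\end{lemma}

\begin{proof}
The range of $\cQ$ is a convex cone in a finite-dimensional space. It is therefore enough to show that $(A,M)\in\cT$ is zero whenever $\cQ(G)(A,M)\ge0$ for all $G$.

We may assume that $(A,M)$ is constant. Indeed, translating $G$ by $Lx_0$ and letting $L\to+\infty$ shows that the constant pair $(x_0\cdot\nabla)(A,M)$ has the same property, for every $x_0$. For a constant pair, Plancherel's formula and concentration of $\widehat G$ near $\pm(\sigma,k)$ give
\begin{equation}\label{symb}
\operatorname{Re}\bigl(\overline{\mathsf y}\cdot A\mathsf y+\overline{\mathsf w}\cdot M\mathsf y\bigr)\ge0\qquad(\sigma\in\R,\ k\ne0).
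\end{equation}
Here $(\mathsf y,\mathsf w)=(q,ik\times q/\kappa)$ in case (F). In the other cases $(\mathsf y,\mathsf w)$ consists of the first two entries of \eqref{profT}, with any $g\in E'+iE'$.

We shall use the following fact about $3\times3$ matrices, which is checked by taking $e=e_3$:
\begin{equation}\label{alg}
(\xi\times e)\cdot M\xi=0\ \text{ for all }\xi\in\R^3\quad\Longrightarrow\quad M=\mu I+e\,m^T\ \text{ for some }\mu,m .
\end{equation}

\emph{Case (F).} Inequality \eqref{symb} reads $q\cdot Aq+\sigma|\kappa|^{-2}(k\times q)\cdot Mq\ge0$. The lines $\R q(k)$ are dense among all lines. Indeed, if $\xi$ is a unit vector with $0<|\xi\cdot e|<1$ and $k=e-(e\cdot\xi)\xi$, then $q(k)$ is a nonzero multiple of $\xi$. Taking $\sigma=0$ gives $A\ge0$, so $A=0$ because its trace is zero. Changing the sign of $\sigma$ then gives $(k\times q)\cdot Mq=0$. If $d=2$, this means $Mq=0$, so $M=0$. If $d=3$, then $k\times q=e\times q$ for the above $k$. So \eqref{alg} gives $M\in\cN\cap\cM=\{0\}$.

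\emph{Cases (T) and (R).} For $L\in\R\setminus\{0\}$, replacing $(\sigma,k)$ by $(L^2\sigma,Lk)$ leaves $\mathsf w$ unchanged and divides $\mathsf y$ by $L$. So the second term in \eqref{symb} vanishes and the first is nonnegative. In case (T) the vectors $k\times g$ with $g\in E'$ fill $\R^d$, and hence $A=0$.

If $d=2$ and $g=1$, the second term is $\sigma|\kappa|^{-2}M(k_2,-k_1)^T$, so $M=0$. If $d=3$, $|k|=1$ and $g$ is real, it equals
\[
\frac{\sigma}{1+\sigma^2}\Bigl(g\cdot M(k\times g)-\frac{(k\cdot g)\;k\cdot M(k\times g)}{4+\sigma^2}\Bigr).
\]
It vanishes for all $\sigma$, so $(k\times g)\cdot M^Tk=0$ for all $k$. By \eqref{alg}, for each unit vector $g\in E'$ the matrix $M$ has the form $\mu I+m\,g^T$. In case (R) this says that $M\in\cN\cap\cM=\{0\}$. In case (T), using an orthonormal basis $g_1,g_2$ of $E'$, we get $M=\mu I$. Finally take $g=g_1+ig_2$, $k=g_1\times g_2$ and $\sigma=0$. Then $\mathsf y=\mathsf w=g$, so $\mu=0$.
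\end{proof}

\subsubsection{The cubic moment}

\begin{lemma}\label{cub}
In case (F3), the range of $\cC$ spans $\cN^*$.
\end{lemma}

\begin{proof}
Let $M=\mu I+e\,m^T$ satisfy $\cC(G)(M)=0$ for every $G$. We must show that $M=0$. Take three frequencies $(\sigma_l,k_l)$ with zero sum and $k_l\ne0$. Let $q_l,W_l,\Xi_l,\Psi_l$ be the values of \eqref{profF} and \eqref{corr} at $(\sigma_l,k_l)$, with $\mathcal P\widehat G$ replaced by $1$. By polarization and Plancherel's formula, the symmetrized symbol of the cubic form vanishes:
\[
\sum_{\{j,l,n\}=\{1,2,3\}}(q_j\cdot k_n)\bigl(q_l\cdot\Xi_n+W_l\cdot\Psi_n\bigr)=0 .
\]
For fixed $k_1,k_2,k_3$ this is an identity between rational functions of $(\sigma_1,\sigma_3)$, so it extends to complex values. Fix a generic $\sigma_1$, multiply by $(\kappa_3^*)^2$ and let $\sigma_3\to-i|k_3|^2$, that is, $\kappa_3^*\to0$. The only double pole comes from the part $ik_3\times Mq_3/(\kappa_3^*)^2$ of $\Xi_3$. Since $k\times Mq=(\mu|k|^2+m\cdot q)\,k\times e$, we obtain
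\[
\bigl(\mu|k_3|^2+m\cdot q_3\bigr)\ \Bigl(\bigl[(q_1\cdot k_3)q_2+(q_2\cdot k_3)q_1\bigr]\cdot(k_3\times e)\Bigr)=0 .
\]
Both factors are polynomials in $(k_1,k_2)$. The second is not identically zero. Indeed, for $e=e_3$, $k_1=(1,0,0)$ and $k_2=(0,1,1)$, we have $q_1=(0,0,1)$, $q_2=(0,-1,1)$, $k_3=-(1,1,1)$, and its value is $1$. Therefore the first factor vanishes, which means that
\[
(\mu+m\cdot e)|k|^2=(m\cdot k)(e\cdot k)\qquad\text{for all }k .
\]
Taking $k\perp e$ gives $\mu+m\cdot e=0$. Then $m=0$, and so $\mu=0$.
\end{proof}

\subsubsection{Conclusion}

Fix a basis $(\epsilon_i)$ of $\cT^*$. Lemma \ref{quad} gives generators $G_i^\pm$ with $\cQ(G_i^\pm)=\pm\epsilon_i$. In case (F3) we may also assume that $\cC(G_i^\pm)=0$. For this, replace such a generator $G$ by $(G-\widetilde G)/\sqrt2$, where $\widetilde G$ is a time translate with disjoint support. Lemma \ref{cub} gives $G_1,\dots,G_4$ whose cubic moments form a basis of $\cN^*$. Translate all these generators in time so that their supports are disjoint.

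Given $c=(c',c'')\in\cT^*\times\cN^*$, write
\[
c''=\sum_l\mu_l\,\cC(G_l),\qquad c'-\sum_l|\mu_l|^{2/3}\cQ(G_l)=\sum_i\nu_i\epsilon_i .
\]
Then, with real cube roots,
\[
G_c=\sum_l\mu_l^{1/3}G_l+\sum_i\Bigl(\sqrt{\max(\nu_i,0)}\,G_i^++\sqrt{\max(-\nu_i,0)}\,G_i^-\Bigr)
\]
has the required properties. In the other cases we omit $c''$ and the $G_l$.\qed

\section{Proof of Theorems \ref{thF}, \ref{thT} and \ref{thR}}\label{sec3}

In the first two subsections, $[0,5\tau]$ stands for a translated subinterval of $[T/2,T]$, with $\tau\le1$.

\subsection{Observability inequality and a linear problem with point controls}

Let $1/h\ge N$ be an integer. Divide each edge of the box $R=[\tau,2\tau]\times\overline\Omega_0$ into $1/h$ equal parts, and let $(t_j,x_j)$ be the nodes of the resulting grid.

\begin{proposition}\label{linear}
There is $K=\exp(C\tau^{-8})\ge1/\tau$ with the following property. For every $z_0\in\cH$ there are vectors $m_j$ such that $\sum_j|m_j|\le Kh^{-N}\|z_0\|_{L^2}$ and
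\begin{equation}\label{lin}
\Bigl|\int_\Omega z_0\cdot\Phi(0)+\sum_jm_j\cdot\cB\Phi(t_j,x_j)\Bigr|\le Kh\,\|z_0\|_{L^2}\|\Phi(4\tau)\|_{L^2}
\end{equation}
for every solution $\Phi$ of \eqref{adjoint} on $[0,4\tau]$ with $\Phi(4\tau)\in\cH$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{carleman} on $[\tau,2\tau]$. On the middle half of this interval, $e^{-2s\alpha^*}\ge\exp(-C\tau^{-8})$. With the energy estimate in \eqref{smoothing}, this gives
\[
\|\Phi(0)\|_{L^2}\le\exp(C\tau^{-8})\|\cB\Phi\|_{C^N(R)} .
\]
Next, every smooth function $g$ satisfies
\[
\|g\|_{C^N(R)}\lesssim\tau^{-N}\Bigl(h^{-N}\max_j|g(t_j,x_j)|+h\|g\|_{C^{N+1}(R)}\Bigr).
\]
To see this, rescale $R$ to the unit cube. On a block of $(N+1)^{d+1}$ adjacent nodes, let $g_0$ be a Taylor polynomial of $g$ of degree $N$. The derivatives of order $l\le N$ of $g-g_0$ are $\lesssim h^{N+1-l}\|g\|_{C^{N+1}}$ there. By Lagrange interpolation, those of $g_0$ are at most $Ch^{-l}$ times the largest value of $|g_0|$ at the nodes of the block.

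Since \eqref{smoothing} bounds $\|\cB\Phi\|_{C^{N+1}(R)}$ by $C\tau^{-C}\|\Phi(4\tau)\|_{L^2}$, we find
\[
\|\Phi(0)\|_{L^2}\le K\Bigl(h^{-N}\max_j|\cB\Phi(t_j,x_j)|+h\|\Phi(4\tau)\|_{L^2}\Bigr).
\]
Regard $\int_\Omega z_0\cdot\Phi(0)$ as a linear form of the pair $\bigl((\cB\Phi(t_j,x_j))_j,\Phi(4\tau)\bigr)$. By the Hahn--Banach theorem it extends to the whole product space, with norm at most $\|z_0\|_{L^2}$ for the norm on the right-hand side. We take for $(-m_j)_j$ the first component of the extension.
\end{proof}

\subsection{One correction step for the nonlinear problem}

\begin{proposition}\label{step}
There are $C_*,\beta>0$, independent of the subinterval, with the following property. If $0<\delta\le\exp(-C_*\tau^{-8})$ and $\|z_0\|_\cV\le\delta$, there is $f\in C_c^\infty((0,5\tau)\times\cO;E)$ such that the solution of \eqref{pert} with $z(0)=z_0$ satisfies
\[
\|f\|_{L^2}+\|z\|_{X(0,5\tau)}\le\delta^{1/15},\qquad\|z(5\tau)\|_\cV\le\delta^{1+\beta}.
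\]
\end{proposition}

The proof occupies the rest of this subsection. A norm without subscript is that of $L^2((0,5\tau)\times\Omega)$.

\subsubsection{The scales and the pulses}

Let $\theta=1/50$. For small $\varepsilon>0$ put
\[
b=\varepsilon^{5/2-\theta},\qquad a=b\,\varepsilon^{-(d+2)/2}.
\]
Thus $a=\varepsilon^{1/2-\theta}$ if $d=2$, and $a=\varepsilon^{-\theta}$ if $d=3$. The amplitudes $a_1,a_2$ of the two velocities, their $L^2$ sizes $b_1,b_2$, and the size $\mm$ of the moments to be prescribed are given by the following table.
\[
\begin{array}{c|cccc}
&\text{(F2)}&\text{(F3)}&\text{(T)}&\text{(R)}\\ \hline
(a_1,a_2)&(a,a\varepsilon)&(a,a\varepsilon)&(a\varepsilon,a)&(a\varepsilon,a)\\
(b_1,b_2)&(b,b\varepsilon)&(b,b\varepsilon)&(b\varepsilon,b)&(b\varepsilon,b)\\
\mm&b^2\varepsilon&b^2\varepsilon^{2-\theta}&b^2\varepsilon^2&b^2\varepsilon
\end{array}
\]
Let $\gamma>0$ be small, with $(N+1)\gamma\le\theta/2$. Define $\varepsilon$ and $h$ by
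\begin{equation}\label{scales}
\delta=\mm\,\varepsilon^{(N+1)\gamma},\qquad 1/h=\lceil\varepsilon^{-\gamma}\rceil .
\end{equation}
Then $\varepsilon^7\le\delta\le\varepsilon^5$. Once $\gamma$ is fixed, a large $C_*$ makes $\varepsilon$ as small as we wish and ensures that $1/\tau\le K\le h^{-1/4}$.

We write $A\pc B$ if $A\le Ch^{-C}B$, with $C$ independent of $\gamma$, $\delta$, the subinterval and the parameters $c_j$ below. This notation absorbs the number of nodes and all fixed powers of $1/\tau$. If $\gamma$ and then $\varepsilon$ are small, any given positive power of $\varepsilon$ outweighs the factor $Ch^{-C}$. We use this finitely many times, and we fix first $\gamma$ and then $C_*$ accordingly.

The cylinders
\[
C_j=(t_j-\varepsilon^{2/5},t_j+\varepsilon^{2/5})\times B(x_j,\varepsilon^{1/5})
\]
are pairwise disjoint and contained in $(0,5\tau/2)\times\cO$. Let $Q_{\rm out}$ be the complement of their union in $(0,5\tau)\times\Omega$.

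Take parameters $c=(c_j)_j$ with $c_j\in\mathcal E$ and $|c_j|\le2$. Let $(Y^j,W^j,F^j)$ be generated by $G_{c_j}$. These functions have a common compact support and uniformly bounded derivatives of each order. With $\by^j=\by(t_j,x_j)$, we use the moving variables
\[
\Theta_j(t,x)=\Bigl(\frac{t-t_j}{\varepsilon^2},\ \frac{x-x_j-(t-t_j)\by^j}{\varepsilon}\Bigr)
\]
and define the pulses
\[
z^j=(y^j,\omega^j)=(a_1Y^j,a_2W^j)\circ\Theta_j,\qquad z^\sharp=(y^\sharp,\omega^\sharp)=\sum_jz^j .
\]
The control $f$ is $a\varepsilon^{-2}\sum_jF^j\circ\Theta_j$, taken as a force in case (F) and as a torque otherwise. The $j$th pulse is supported in a set $C_j'\subset C_j$ of the form $\{|t-t_j|\le C\varepsilon^2,\ |x-x_j|\le C\varepsilon\}$.

We have $\|f\|+\|z^\sharp\|_X\pc b\varepsilon^{-2}=\varepsilon^{1/2-\theta}$. By Lemma \ref{std}(a), the solution $z$ of \eqref{pert} with $z(0)=z_0$ exists, depends continuously on $c$, and satisfies
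\begin{equation}\label{cost}
\|f\|+\|z\|_X+\|z^\sharp\|_X\pc\varepsilon^{1/2-\theta}.
\end{equation}
Since $1/2-\theta>7/15$ and $\varepsilon^7\le\delta$, this proves the first estimate of Proposition \ref{step}.

\subsubsection{Estimate of the remainder}

\begin{lemma}\label{rem}
The remainder $r=(r_y,r_\omega)=z-z^\sharp$ satisfies
\[
\|r_\omega\|+\|r\|_{L^2(Q_{\rm out})}\pc b\varepsilon^{9/8},\qquad
\|r_y\|\pc\begin{cases}b\varepsilon^{1-\theta}&\text{in case (F3)},\\ b\varepsilon^{9/8}&\text{otherwise}.\end{cases}
\]
In particular, in all cases,
\begin{equation}\label{rel}
\|r_y\|\pc b_1\varepsilon^{1/8},\qquad\|r_\omega\|\pc b_2\varepsilon^{1/8},\qquad\|y\|\pc b_1,\qquad\|\omega\|\pc b_2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{cellF} or \eqref{cellT}, in $C_j$ we have
\[
\cL z^\sharp-f=((\by-\by^j)\cdot\nabla)z^j+(y^j\cdot\nabla)\bigl(\bz-\bz(t_j,x_j)\bigr)-
\begin{cases}(P_1\omega^j,0)&\text{in case (F)},\\(0,\nabla\times y^j)&\text{otherwise}.\end{cases}
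\]
Thus $\cL z^\sharp-f=\nabla\cdot S$, where $S$ is supported in $\bigcup_jC_j'$ and $|S|\lesssim a\varepsilon$. With the convention $\nabla\cdot(z\otimes y)=(y\cdot\nabla)z$, it follows that
\begin{equation}\label{req}
\cL r=-\nabla\cdot\bigl(S+z^\sharp\otimes y^\sharp+r\otimes y+z^\sharp\otimes r_y\bigr),\qquad r(0)=z_0 .
\end{equation}
We estimate these tensors in $L^2_tL^{6/5}_x$. A function supported in $\bigcup_j C_j'$ and bounded by $a$ has norm $\pc b\varepsilon^{d/3}$. So $S$ and $z^\sharp\otimes y^\sharp$ have norm $\pc b\varepsilon^{7/6-\theta}$, with one exception: in case (F3) the bound for $y^\sharp\otimes y^\sharp$ is $b\varepsilon^{1-\theta}$. By \eqref{cost} and the embedding $X\subset L^\infty_tL^3_x$, the last two tensors have norm $\pc\varepsilon^{1/2-\theta}\|r\|$.

In case (F3), let $r'$ solve the Stokes system with zero initial and boundary data and source $-\nabla\cdot(y^\sharp\otimes y^\sharp)$. In the other cases let $r'=0$. Lemma \ref{std}(c) gives $\|r'\|\pc b\varepsilon^{1-\theta}$. We claim that
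\begin{equation}\label{loc}
\|r'\|_{L^2(Q_{\rm out})}+\|r'\|_{L^2_tL^{6/5}_x}\pc b\varepsilon^{6/5-\theta}.
\end{equation}
Let $g$ be supported in $Q_{\rm out}$ with $\|g\|=1$. Let $\phi$ solve the backward Stokes system with source $g$ and zero data, so that $\|\nabla\phi\|\lesssim1$. In $C_j$, the field $\nabla\times\phi$ solves the backward heat equation, and $\Delta\phi=-\nabla\times\nabla\times\phi$. We rescale $C_j$ to the unit cylinder and apply the interior estimates for these two equations. On the concentric cylinder of half the radius, this gives
\[
\|\nabla\phi\|_{L^2_tL^\infty_x}\lesssim(\varepsilon^{1/5})^{-3/2}\|\nabla\phi\|_{L^2(C_j)} .
\]
Since $\|y^j\otimes y^j\|_{L^2_tL^1_x}\lesssim a^2\varepsilon^4=b\varepsilon^{3/2-\theta}$, we obtain
\[
\Bigl|\int r'\cdot g\Bigr|=\Bigl|\int y^\sharp\cdot(\nabla\phi)y^\sharp\Bigr|\pc b\varepsilon^{3/2-\theta-3/10}=b\varepsilon^{6/5-\theta}.
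\]
This is the first bound in \eqref{loc}. The second follows from it and from H\"older's inequality in each $C_j$, which gains a factor $\varepsilon^{1/5}$ over $\|r'\|$.

Finally put $r''=r-(r',0)$. The terms of $\cL(r',0)$ other than the Stokes operator form the divergence of a tensor bounded by $C|r'|$. So \eqref{req} and Lemma \ref{std}(c) give
\[
\|r''\|\pc\delta+b\varepsilon^{7/6-\theta}+\|r'\|_{L^2_tL^{6/5}_x}+\varepsilon^{1/2-\theta}\bigl(\|r'\|+\|r''\|\bigr).
\]
We absorb the last term. As $7/6-\theta>9/8$, we get $\|r''\|\pc b\varepsilon^{9/8}$, and the lemma follows.
\end{proof}

\subsubsection{Estimate of the moments of the solution}

Write $X_j=(x-x_j)/\varepsilon$. We define $\Lambda_j(c)\in\mathcal E$ from the exact solution $z$. For $(A,M)\in\cT$, put
\[
\Lambda_j(c)(A,M)=\frac1{b_1^2}\int_{C_j}y\cdot A(X_j)y+\frac1{b_1b_2}\int_{C_j}\omega\cdot M(X_j)y .
\]
In case (F3), the component of $\Lambda_j(c)$ in $\cN^*$ is $M\mapsto\mm^{-1}\int_{C_j}\omega\cdot My$.

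\begin{lemma}\label{mom}
We have $|\Lambda_j(c)-c_j|\pc\varepsilon^\theta$.
\end{lemma}

\begin{proof}
\emph{The component in $\cT^*$.} Let $(A,M)$ have norm one, and substitute $z=z^j+r$. The terms quadratic in $z^j$ give $\cQ(G_{c_j})(A,M)+O(\varepsilon)$, because on $C_j'$ the space component of $\Theta_j$ is $X_j+O(\varepsilon)$. The mixed terms are integrals over $C_j'$, where $X_j$ is bounded, so they are $\pc\varepsilon^{1/8}$ by \eqref{rel}. The terms quadratic in $r$ with a constant matrix are $\pc\varepsilon^{1/4}$. For the affine matrix we use $|X_j|\le1/\varepsilon$. This gives
\[
b^{-2}\varepsilon^{-1}\|r_y\|^2\pc\varepsilon^{1-2\theta}\ \text{ in case (F)},\qquad
b^{-2}\varepsilon^{-2}\|r\|^2\pc\varepsilon^{1/4}\ \text{ in case (T)} .
\]

\emph{The component in $\cN^*$, in case (F3).} Here $\mm=ab^2\varepsilon^2$. Let $M\in\cN$ have norm one. By \eqref{null},
\begin{equation}\label{split}
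\int_{C_j}\omega\cdot My=\int\bigl(r_y\cdot M^T\omega^j+r_\omega\cdot My^j\bigr)+\int_{C_j}r_\omega\cdot Mr_y .
\end{equation}
By Lemma \ref{rem}, the last term is $\pc b^2\varepsilon^{17/8-\theta}=\mm\varepsilon^{1/8}$.

To compute the other term, let $(\Xi,\Psi)$ be given by \eqref{corr} for $G_{c_j}$ and $M$. Put
\[
\Phi^j=(\varphi^j,\psi^j)=(a\varepsilon^3\Xi,\,a\varepsilon^2\Psi)\circ\Theta_j .
\]
This function is supported in $C_j'$ and satisfies
\begin{equation}\label{phij}
\|\Phi^j\|+\|\nabla\varphi^j\|+\varepsilon\|\nabla\psi^j\|\lesssim b\varepsilon^2,\qquad
|\nabla\varphi^j|+\varepsilon|\nabla\psi^j|\lesssim a\varepsilon^2 .
\end{equation}
Consider the operator with frozen coefficients
\[
\cL_jz=\bigl(y_t-\Delta y,\ \omega_t-\Delta\omega-\nabla(\nabla\cdot\omega)-\nabla\times y\bigr)+(\by^j\cdot\nabla)z .
\]
By \eqref{correq}, $\cL_j^*\Phi^j=(M^T\omega^j,My^j)$ modulo the gradient of a compactly supported pressure. In $C_j$ we have $\cL_jz^j=f$, and hence
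\[
\cL_jr=-(y\cdot\nabla)z-((\by-\by^j)\cdot\nabla)z-(y\cdot\nabla)\bz+(\nabla\times\omega,0).
\]
Testing this equation against $\Phi^j$ gives
\begin{align*}
\int\bigl(r_y\cdot M^T\omega^j+r_\omega\cdot My^j\bigr)&=\int z\cdot(y\cdot\nabla)\Phi^j\\
&\quad+\int\Bigl(z\cdot((\by-\by^j)\cdot\nabla)\Phi^j-\Phi^j\cdot(y\cdot\nabla)\bz+\omega\cdot\nabla\times\varphi^j\Bigr).
\end{align*}
On $C_j'$ we have $|\by-\by^j|\lesssim\varepsilon$. By \eqref{rel} and \eqref{phij}, the second line is therefore $\pc b^2\varepsilon^2=\mm\varepsilon^\theta$. By the same bounds, replacing $z$ by $z^j$ in $\int z\cdot(y\cdot\nabla)\Phi^j$ makes an error
\[
\pc\bigl(a\varepsilon^2b_1^2+a\varepsilon b_1b_2\bigr)\varepsilon^{1/8}=2\mm\varepsilon^{1/8}.
\]
Finally, a change of variables gives
\[
\int z^j\cdot(y^j\cdot\nabla)\Phi^j=a^3\varepsilon^7\,\cC(G_{c_j})(M)=\mm\,\cC(G_{c_j})(M).
\]
Inserting these estimates in \eqref{split} completes the proof.
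\end{proof}

We can now choose $c$. Let $m_j$ be the vectors given by Proposition \ref{linear} for $z_0$. By \eqref{scales}, $|m_j|\lesssim\mm Kh\le\mm h^{3/4}$. We want to have
\begin{equation}\label{exact}
\int_{C_j}\bigl(y\cdot A(X_j)y+\omega\cdot M(X_j)y\bigr)=m_j\cdot\bigl(A(0),M(0)\bigr)
\end{equation}
for all $j$ and all $(A,M)\in\cT$. In case (F3) we also want it for all pairs $(0,M)$ with $M\in\cN$.

These conditions have the form $\Lambda_j(c)=c_j^*$, with $c_j^*\in\mathcal E$ independent of $c$. We have $\mm\le b_1b_2$ in all cases. We also have $\mm\le b_1^2$, except in case (R), where $A=0$. Hence $|c_j^*|\le1$. By Lemma \ref{mom}, the continuous map
\[
c\longmapsto\bigl(c_j^*+c_j-\Lambda_j(c)\bigr)_j
\]
sends the product of the closed balls of radius $2$ into itself. Brouwer's theorem provides a fixed point, and \eqref{exact} holds for this $c$.

\subsubsection{Estimate of the final state}

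Let $\Phi$ solve \eqref{adjoint} on $[0,4\tau]$ with $\|\Phi(4\tau)\|_{L^2}=1$. By \eqref{smoothing}, $\|\Phi\|_{C^8([0,3\tau]\times\overline\Omega)}\pc1$. We evaluate the right-hand side of \eqref{duality} on $(0,3\tau)$.

Since $F^j\in\Delta^4C_c^\infty$, eight integrations by parts give $|\int f\cdot\Phi|\pc\varepsilon^8\le\mm\varepsilon^\theta$. By Lemma \ref{rem}, the integral of the quadratic terms over $Q_{\rm out}$ is $\pc b^2\varepsilon^{9/4}\le\mm\varepsilon^\theta$.

In $C_j$ we replace $D\varphi$ and $\nabla\psi$ by Taylor polynomials in $x$ at $(t_j,x_j)$, chosen so that \eqref{exact} applies. To bound the errors we distinguish $C_j'$ from $C_j\setminus C_j'$, where $z=r$.
\begin{itemize}
\item In case (F), we take degree one for $D\varphi$ and degree zero for $\nabla\psi$. The error is
\[
\pc\varepsilon^2\|y\|^2+\varepsilon^{2/5}\|r_y\|^2+\varepsilon\|y\|\|\omega\|+\|r_y\|\|r_\omega\|\pc b^2\varepsilon^2\le\mm\varepsilon^\theta .
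\]
\item In case (T), we take degree zero for $D\varphi$ and degree one for $\nabla\psi$. The error is
\[
\pc\varepsilon\|y\|^2+\varepsilon^2\|y\|\|\omega\|+\|r\|^2\pc b^2\varepsilon^{9/4}\le\mm\varepsilon^\theta .
\]
\item In case (R), we replace $D\varphi$ by $0$ and $\nabla\psi$ by $\Pi_\cM\nabla\psi(t_j,x_j)$. By \eqref{null} and \eqref{rel}, the component of $\nabla\psi(t_j,x_j)$ in $\cN$ contributes $\pc b_1b_2\varepsilon^{1/8}=\mm\varepsilon^{1/8}$. The remaining error is
\[
\pc\|y\|^2+\varepsilon\|y\|\|\omega\|+\|r\|^2\pc b^2\varepsilon^2\le\mm\varepsilon^\theta .
\]
\end{itemize}
By \eqref{exact}, the integral over $C_j$ after this replacement is exactly $m_j\cdot\cB\Phi(t_j,x_j)$. Moreover $\mm\varepsilon^\theta\le\delta\varepsilon^{\theta/2}$. Combining \eqref{duality} with \eqref{lin}, we conclude that
\begin{equation}\label{small}
\Bigl|\int_\Omega z(3\tau)\cdot\Phi(3\tau)\Bigr|\le Kh\delta+Ch^{-C}\delta\varepsilon^{\theta/2}\le2h^{3/4}\delta .
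\end{equation}

Let $\widetilde z$ solve $\cL\widetilde z=0$ on $(3\tau,5\tau)$ with $\widetilde z(3\tau)=z(3\tau)$. By duality, \eqref{small} says that $\|\widetilde z(4\tau)\|_{L^2}\le2h^{3/4}\delta$. The energy estimate and Lemma \ref{std}(d) then give
\[
\|\widetilde z(5\tau)\|_\cV\lesssim\tau^{-1}h^{3/4}\delta\le h^{1/2}\delta .
\]
For $t>5\tau/2$ the control vanishes, $z=r$, and we are in $Q_{\rm out}$. So Lemmas \ref{std}(d) and \ref{rem} give $\|z(3\tau)\|_\cV\pc b\varepsilon^{9/8}$. By Lemma \ref{std}(a),
\[
\|z(5\tau)-\widetilde z(5\tau)\|_\cV\pc b^2\varepsilon^{9/4}\le\delta\varepsilon^{\theta/2}.
\]
Altogether, $\|z(5\tau)\|_\cV\lesssim h^{1/2}\delta\le\delta^{1+\gamma/14}$. This proves Proposition \ref{step} with $\beta=\gamma/15$.\qed

\subsection{Local exact controllability}

If the initial difference $z(0)$ is zero, no control is needed. Otherwise, take $f=0$ on $(0,T/2)$. If $\|z(0)\|_\cV$ is small, Lemma \ref{std}(a) gives
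\[
\|z(T/2)\|_\cV\le\|z\|_{X(0,T/2)}\le\delta_0:=C\|z(0)\|_\cV .
\]
Put
\[
\tau_n=\tau_0(1+\beta)^{-n/8},\qquad\delta_n=\delta_0^{(1+\beta)^n},\qquad T_0=T/2,\qquad T_{n+1}=T_n+5\tau_n .
\]
Fix $\tau_0\le1$ so small that $T_\infty=\lim T_n<T$. If $\delta_0\le\exp(-C_*\tau_0^{-8})$, then $\delta_n\le\exp(-C_*\tau_n^{-8})$ for every $n$. We can therefore apply Proposition \ref{step} on each interval $[T_n,T_{n+1}]$ in turn. This gives
\[
\|z(T_n)\|_\cV\le\delta_n,\qquad\|f\|_{L^2((T_n,T_{n+1})\times\Omega)}+\|z\|_{X(T_n,T_{n+1})}\le\delta_n^{1/15}.
\]
Since $\sum_n\delta_n^{1/15}\lesssim\delta_0^{1/15}$, the concatenated control is square integrable, the solution belongs to $X(0,T_\infty)$, and $z(T_\infty)=0$. We extend both by zero to $(T_\infty,T)$. Then $\bz+z$ solves \eqref{system} with a control taking values in $E$, and \eqref{goal} holds. This proves Theorems \ref{thF}, \ref{thT} and \ref{thR}.\qed

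\appendix
\section{Standard estimates}

We use the classical $L^2$ theory of the Stokes system and of $\partial_t-\Delta-(d-2)\nabla(\nabla\cdot)$, with Dirichlet conditions (see \cite{Temam,Temam2,LM}). An initial datum in $\cV$ and a source in $L^2$ give a solution in $X$, with a bound that is uniform for intervals of bounded length. Moreover, let
\[
X^k=\bigcap_{l=0}^kH^l_tH^{2k-2l}_x .
\]
A source in $X^{k-1}$ that vanishes near the initial time, with zero initial datum, gives a solution in $X^k$, with the corresponding bound.

\begin{lemma}\label{std}
Let $\bz$ be a strong trajectory. The following statements hold with constants independent of the interval $(t_1,t_2)$. This interval lies in $(0,T)$ for (a), and in $(T/2,T)$ for (b), (c) and (d).
\begin{itemize}
\item[(a)] Put $\mathsf d=\|z(t_1)\|_\cV+\|f\|_{L^2}$. The equation $\cL z=f$ has a unique solution in $X$, and $\|z\|_X\lesssim\mathsf d$. If $\mathsf d$ is small, the same holds for \eqref{pert}. Its solution then depends continuously on the data and differs from the linear solution by $O(\mathsf d^2)$ in $X$.
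\item[(b)] The trajectory is smooth on $(0,T]\times\overline\Omega$. For $t_1\le t<t'\le t_2$ and $i,k\ge0$, the solutions of \eqref{adjoint} satisfy
\begin{equation}\label{smoothing}
\|\Phi(t)\|_{L^2}\lesssim\|\Phi(t')\|_{L^2},\qquad
\|\partial_t^i\Phi(t)\|_{H^k}\lesssim(t'-t)^{-i-k/2-1}\|\Phi(t')\|_{L^2}.
\end{equation}
\item[(c)] If $r\in X$ and $\cL r=\nabla\cdot S$, then $\|r\|_{L^2_tL^2_x}\lesssim\|r(t_1)\|_{L^2}+\|S\|_{L^2_tL^{6/5}_x}$. The same holds for the Stokes system.
\item[(d)] Let $z\in X$ solve $\cL z=0$, or let it solve \eqref{pert} with $f=0$ and $\|z\|_X$ small. Then $\|z(t_2)\|_\cV\lesssim(t_2-t_1)^{-1}\|z\|_{L^2_tL^2_x}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On an interval of length $l$, for $z=(y,\omega)$ and $z'$ in $X$, we have
\begin{equation}\label{bil}
\|(y\cdot\nabla)z'\|_{L^2_tL^2_x}\le\|y\|_{L^\infty_tL^6_x}\|\nabla z'\|_{L^2_tL^3_x}\lesssim l^{1/4}\|z\|_X\|z'\|_X .
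\end{equation}
So the lower-order terms of $\cL$ are a small perturbation on intervals of a fixed small length, and finitely many such intervals cover $(0,T)$. The assertions on \eqref{pert} follow from \eqref{bil} and the contraction principle.

(b) The time difference quotients of $\bz$ solve linear systems of the same type, with coefficients bounded in $X$. After a cutoff in time, the argument of (a) gives $\partial_t\bz\in X(t,T)$ for every $t>0$. By induction, the same holds for all time derivatives. Regularity for the stationary Stokes and Lam\'e systems then gives smoothness in space.

The first estimate in \eqref{smoothing} is the energy estimate. For the second, let $l=t'-t$ and let $\chi_0$ be the indicator function of $[t,t']$. Take smooth cutoffs $\chi_1,\chi_2,\dots$ on $[t,\infty)$, equal to $1$ near $t$ and supported in $[t,t')$. We require that $\chi_{n-1}=1$ on $\operatorname{supp}\chi_n$ and that $|\chi_n^{(j)}|\lesssim l^{-j}$. The function $\chi_n\Phi$, extended by zero to an interval of fixed length, solves \eqref{adjoint} with the additional source $-\chi_n'\Phi$. The lower-order terms have smooth coefficients and order at most one, so the $X^n$ estimate recalled above applies to this system. By induction,
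\[
\|\chi_n\Phi\|_{X^n}\lesssim\sum_{j=0}^{n-1}l^{j-n}\|\chi_j\Phi\|_{X^j}\lesssim l^{1/2-n}\|\Phi(t')\|_{L^2}.
\]
Take $n=i+1+\lceil k/2\rceil$ and use $H^1_tH^k_x\subset C_tH^k_x$.

(c) Test the equation against the solution $\Phi$ of the adjoint system with a source $g\in L^2$ and zero final datum. As in (a), $\|\nabla\Phi\|_{L^2_tL^6_x}+\|\Phi(t_1)\|_{L^2}\lesssim\|g\|_{L^2}$.

(d) Apply (a) to $(t-t_1)z$. Its source is $z$ in the linear case and $z-(y\cdot\nabla)((t-t_1)z)$ in the nonlinear case. The last term is absorbed by means of \eqref{bil}.
\end{proof}

\end{document}
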